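# Moduli of continuity for approximation by log-concave distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dümbgen, Samworth and Schuhmacher showed that the log-concave approximation of a distribution on $\mathbb R^d$ is continuous as a map from Mallows distance $D_1$ to total variation distance. A theorem of Barber and Samworth implies that it is locally Hölder continuous with exponent $1/4$. We determine the optimal exponent. It is $1/2$ on the real line. At log-concave distributions it is $1/2$ in every dimension, up to the square root of a logarithm. For arbitrary distributions in dimension $d\ge2$ it is $1/4$, and even the variance of the approximation admits no better exponent. More generally, for $d\ge 2$ and $1\le p\le\infty$ the modulus of continuity with respect to $D_p$ has exact order $\delta^{p/(2p+2)}$.

## 1. Introduction

A log-concave density can be estimated by maximum likelihood without any tuning parameter. Existence, computation and consistency of this estimator are treated by Dümbgen and Rufibach (2009), Cule, Samworth and Stewart (2010) and Cule and Samworth (2010). Its risk is studied by Kim and Samworth (2016) and Kur, Dagan and Rakhlin (2019). Samworth (2025) gives a recent survey.

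The estimator is the value at the empirical distribution of the map
$$Q\mapsto f_Q:=\operatorname*{arg\,max}_{f\text{ log-concave density}}\int\log f\,dQ .$$
Dümbgen, Samworth and Schuhmacher (2011), cited as [DSS] below, proved that $f_Q$ is well defined exactly when $Q$ has a finite first moment and is not carried by a hyperplane. Their continuity theorem [DSS, Theorem 2.15] states that for such $Q$,
$$D_1(Q_n,Q)\to0\quad\Longrightarrow\quad\|f_{Q_n}-f_Q\|_1\to0 ,$$
where $D_1$ is the Mallows (Wasserstein) distance. Our aim is to find the rate in this implication.

To our knowledge, the best earlier result is due to Barber and Samworth (2021), cited as [BS]. Let $\mu_Q$ be the mean of $Q$, and put
$$\epsilon_Q:=\min_{\|v\|=1}\int|v^\top(x-\mu_Q)|\,Q(dx),\qquad H(f,g)^2:=\int(\sqrt f-\sqrt g)^2 .$$
With $\delta:=D_1(P,Q)/\max(\epsilon_P,\epsilon_Q)$, Theorem 2 of [BS] says that
$$H(f_P,f_Q)\le C_d\,\delta^{1/4},\tag{1}$$
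and their Theorem 4 shows that this is sharp. Since $H^2\le\|\cdot\|_1\le2H$, these results place the optimal exponent for total variation somewhere in $[1/4,1/2]$. When $P$ and $Q$ are *both* log-concave and isotropic, so that no approximation takes place, the exponent $1/2$ follows from Meckes and Meckes (2014).

In Section 2 we show that the largest possible value of $\|f_P-f_Q\|_1$ has the following order as $\delta\to0$.

| | $d=1$ | $d\ge2$ |
|---|---|---|
| $P$ log-concave, $Q$ arbitrary | $\delta^{1/2}$ | between $\delta^{1/2}$ and $(\delta\log(1/\delta))^{1/2}$ |
| $P$ and $Q$ arbitrary | $\delta^{1/2}$ | $\delta^{1/4}$ |

Thus the exponent implied by (1) is doubled in three of the four cases, and no improvement is possible in the fourth. There one does gain by passing to a Mallows distance of higher order, and we find the exact gain. Section 3 gives two consequences for perturbed data. The proofs are in Section 4.

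## 2. Continuity of log-concave approximations

Let $\Phi$ be the class of concave, upper semicontinuous functions $\phi:\mathbb R^d\to[-\infty,\infty)$ that tend to $-\infty$ at infinity. As in [DSS], put
$$L(\phi,Q):=\int\phi\,dQ-\int e^{\phi(x)}dx+1,\qquad L(Q):=\sup_{\phi\in\Phi}L(\phi,Q).$$
Let $\mathcal Q_*(d)$ be the set of distributions on $\mathbb R^d$ with finite first moment that are not carried by a hyperplane. For $Q\in\mathcal Q_*(d)$ the supremum is attained at a unique $\psi_Q$, and $f_Q=e^{\psi_Q}$ [DSS, Theorem 2.2].

For $1\le p\le\infty$, let $D_p(P,Q)$ be the smallest $L^p$-norm of $\|X-Y\|$ over all couplings of $X\sim P$ and $Y\sim Q$. Its scale-free version is
$$\bar D_p(P,Q):=D_p(P,Q)/\max(\epsilon_P,\epsilon_Q).$$
Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

### 2.1. The one-dimensional case

**Theorem 2.1.** *For all $P,Q\in\mathcal Q_*(1)$,*
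$$\|f_P-f_Q\|_1\le C\,\bar D_1(P,Q)^{1/2}.$$

**Example 2.2.** Let $P$ be uniform on $[0,1]$. For $0<s<1$, let $Q$ have density $1$ on $[0,1-s]$ and $e^{-(x-1+s)/s}$ on $[1-s,\infty)$. Both distributions are log-concave, and
$$D_1(P,Q)=s^2/2,\qquad\|f_P-f_Q\|_1=2s/e .$$
So Theorem 2.1 is sharp up to the constant. Taking products with the uniform distribution on $[0,1]^{d-1}$ gives the same example in dimension $d$.

### 2.2. Continuity at log-concave distributions

In the next theorem only one of the two distributions has to be log-concave. The other may be discrete or heavy-tailed.

**Theorem 2.3.** *Let $P,Q\in\mathcal Q_*(d)$ be distinct, and suppose that $P$ has a log-concave density. Then, with $\delta=\bar D_1(P,Q)$,*
$$\|f_P-f_Q\|_1\le C\sqrt{\delta\log(e+1/\delta)} .$$

By Example 2.2 the power of $\delta$ is optimal. We do not know whether the logarithm is needed when $d\ge2$.

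### 2.3. Arbitrary distributions in higher dimensions

For $p=\infty$ we read $p/(p+1)$ as $1$. The case $p=1$ of the next theorem is due to [BS], and the proof for general $p$ is a modification of theirs.

**Theorem 2.4.** *For all $P,Q\in\mathcal Q_*(d)$ and $1\le p\le\infty$,*
$$|L(P)-L(Q)|+H(f_P,f_Q)^2\le C\,\bar D_p(P,Q)^{p/(p+1)} .$$
*In particular, $\|f_P-f_Q\|_1\le C\,\bar D_p(P,Q)^{p/(2p+2)}$.*

After Theorems 2.1 and 2.3, one might expect the passage from Hellinger to total variation distance to be wasteful here too. It is not.

**Theorem 2.5.** *Let $d\ge2$, $1\le p\le\infty$ and $0<\delta\le1$. There are $P,Q\in\mathcal Q_*(d)$, supported in $[-1,1]^d$, such that $\bar D_p(P,Q)\le\delta$ and*
$$\|f_P-f_Q\|_1\ \ge\ \operatorname{Var}_{f_P}(X_1)-\operatorname{Var}_{f_Q}(X_1)\ \ge\ c\,\delta^{p/(2p+2)} .$$

**Remark 2.6.** In Example 2.2 the two densities differ only near the boundary of the support. In Theorem 2.5, a mass of at most $t^2$ is moved by at most $t^2$, and the approximation changes by an amount of order $t$ in the bulk of the support. The perturbation is passed along a chain of about $\log(1/t)$ thin polygons on which $\psi_Q$ is affine, and each polygon amplifies it like a lever.

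## 3. Applications to perturbed data

**Example 3.1 (Rounding).** Let $\hat Q_n\in\mathcal Q_*(d)$ be the empirical distribution of a data set. Suppose that each point is displaced by at most $s<\epsilon_{\hat Q_n}/2$. By Theorem 2.4 with $p=\infty$, the maximum likelihood estimator changes by at most $C(s/\epsilon_{\hat Q_n})^{1/2}$ in Hellinger distance. Inequality (1) gives only the fourth root.

**Example 3.2 (Regression residuals).** Let $Y_i=\mu(x_i)+\varepsilon_i$ with error distribution $Q\in\mathcal Q_*(1)$, and let $\hat Q_n$ be the empirical distribution of the errors. Let $\hat\mu$ be any estimator whose residuals are not all equal, and let $\hat f$ be the log-concave maximum likelihood estimator computed from these residuals. This includes the joint estimator of [DSS, Section 3]. Theorem 2.1 and the triangle inequality give
$$\|\hat f-f_Q\|_1^2\le\frac{C}{\epsilon_Q}\Big(D_1(\hat Q_n,Q)+\frac1n\sum_{i=1}^n|\hat\mu(x_i)-\mu(x_i)|\Big),$$
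whether or not $Q$ is log-concave.

## 4. Proofs

We write $B(x,r)$ for a closed ball and use the following known facts.

* **(F1)** [DSS, Remarks 2.3 and 2.4] The map $Q\mapsto f_Q$ is affinely equivariant. If $\theta:\mathbb R^d\to\mathbb R$ and $\psi_Q-t\theta\in\Phi$ for some $t>0$, then $\int\theta f_Q\le\int\theta\,dQ$.
* **(F2)** [BS, Proposition 1 and Lemma 9] We have $\epsilon_Q>0$ and $|\epsilon_P-\epsilon_Q|\le2D_1(P,Q)$. Moreover $f_Q\ge c\max f_Q$ on $B(\mu_Q,c\epsilon_Q)$.

Total variation and Hellinger distance are bounded. When bounding them we may therefore assume that $\bar D_p(P,Q)$ is positive and smaller than a suitable constant. Then $\epsilon_P$ and $\epsilon_Q$ differ by a factor of at most $2$.

### 4.1. The one-dimensional case

We need an inequality in the spirit of the Marshall-type lemmas of Dümbgen, Rufibach and Wellner (2007) and Kim, Guntuboyina and Samworth (2018).

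**Lemma 4.1.** *On $[y,b]$, let $\ell$ be affine and let $\psi$ be continuous and concave, with $\psi(y)=\ell(y)$ and $\psi<\ell$ on $(y,b]$. Write the barycentre of the weight $e^\ell-e^\psi$ as $y+\bar s(b-y)$, and put $\lambda:=(\psi(y)-\psi(b))^+$. Then*
$$\frac{1-\bar s}{\bar s}\le\frac{1+\lambda}2\le\frac45\,e^{\lambda/3}.$$

*Proof.* Assume $[y,b]=[0,1]$ and $\ell(0)=0$. Let $s_0$ be the barycentre of $se^{-\lambda s}$ on $[0,1]$. Integration by parts gives
$$\int_0^1(2s-3s^2)e^{-\lambda s}ds=\lambda\int_0^1s^2(1-s)e^{-\lambda s}ds\le\lambda\int_0^1s^2e^{-\lambda s}ds,$$
so $s_0\ge2/(3+\lambda)$.

The linear function $\hat\psi(s):=s\psi(s_0)/s_0$ has slope at least $-\lambda$ and lies below $\ell$. Hence $e^{\ell}-e^{\hat\psi}=se^{-\lambda s}\chi(s)$, where
$$\chi(s)=e^{\hat\psi(s)+\lambda s}\,\big(e^{\ell(s)-\hat\psi(s)}-1\big)/s$$
is nondecreasing. Since $\psi\ge\hat\psi$ on $[0,s_0]$ and $\psi\le\hat\psi$ on $[s_0,1]$,
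$$\int_0^1(s-s_0)(e^\ell-e^\psi)\,ds\ge\int_0^1(s-s_0)\,se^{-\lambda s}\big(\chi(s)-\chi(s_0)\big)ds\ge0 .$$
Thus $\bar s\ge s_0$, which is the first inequality. The second holds because the maximum of $(1+\lambda)e^{-\lambda/3}/2$ is $1.5e^{-2/3}<0.8$. ∎

**Proof of Theorem 2.1.** By [DSS, Theorem 2.15] and (F2), it suffices to treat finitely supported $Q_0=P$ and $Q_1=Q$ with the same convex support $[\alpha,\beta]$. The log-densities $\psi_i$ of $f_i:=f_{Q_i}$ are then continuous and piecewise affine on $[\alpha,\beta]$ [DSS, Remark 2.10]. Let $F_i$ and $G_i$ be the distribution functions of $f_i$ and $Q_i$, and put
$$\Delta:=F_1-F_0,\quad E:=G_1-G_0,\quad D:=\int|E|=D_1(P,Q),\quad M_i:=\max f_i,\quad M:=\max(M_0,M_1).$$
By (1) we may assume $|\Delta|\le1/2$. By (F2), $M\le C/\max(\epsilon_P,\epsilon_Q)$. So it suffices to prove
$$\int|\Delta'|\le C\sqrt{MD}.\tag{2}$$

By [DSS, Theorem 2.7], the function $A_i(x):=\int_\alpha^x(G_i-F_i)$ is nonnegative and vanishes at $\alpha$, at $\beta$ and at every kink of $\psi_i$. Therefore
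$$W(x):=A_0(x)-A_1(x)=\int_\alpha^x(\Delta-E)$$
vanishes at $\alpha$ and $\beta$, and
$$\psi_0\text{ is affine on intervals where }W>0,\qquad\psi_1\text{ is affine on intervals where }W<0.\tag{3}$$

The function $\Delta$ is piecewise monotone, so $\{\Delta\ne0\}$ has finitely many components $B_k=(\alpha_k,\beta_k)$, $1\le k\le n$. We number them from left to right and may assume $n\ge1$. Let $c_k$ maximize $|\Delta|$ on $B_k$, and put $h_k:=|\Delta(c_k)|$. Note that $f_0(c_k)=f_1(c_k)$. With $c_0:=\alpha$ and $c_{n+1}:=\beta$, define
$$\eta_k:=\frac Dn+\int_{c_{k-1}}^{c_{k+1}}|E|,\qquad\nu(dx):=\sum_{i=0,1}\big(|f_i'|+4M_if_i\big)dx\quad\text{on }[\alpha,\beta].$$
Then $\sum_k\eta_k\le3D$ and $\nu([\alpha,\beta])\le12M$. The oscillation of $\Delta'$ on any interval $J\subset[\alpha,\beta]$ is at most $\nu(J)$.

*Step 1: reduction to the heights $h_k$.* We claim that
$$\int_{B_k}|\Delta'|\le7h_k+4\sqrt{\eta_k\,\nu(B_k)} .\tag{4}$$
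On a subinterval of $B_k$ without zeros of $W$, the function $\psi_1-\psi_0$ is concave or convex by (3). There $\Delta$ has at most three monotone pieces, and so has variation at most $3h_k$.

It remains to consider the convex hull $J=[a,b]$ of the zeros of $W$ in $[\alpha_k,\beta_k]$, if there are any. We have $\int_J|\Delta|=|\int_JE|\le\eta_k$. For $t>0$ and $a\le x\le b-t$,
$$|\Delta'(x)|\le|\Delta(x+t)-\Delta(x)|/t+\nu([x,x+t]).$$
These points therefore contribute at most $2\eta_k/t+t\nu(J)$ to the integral. The rest of $J$ is an interval of length at most $t$, and it contributes at most $h_k+t\nu(J)$ by the mean value theorem. Taking $t=\sqrt{\eta_k/\nu(B_k)}$ proves (4).

By (4) and the Cauchy–Schwarz inequality, (2) follows once we show that $\sum_kh_k\le C\sqrt{MD}$.

*Step 2: classification of the indices.* Put
$$V_k:=\nu([c_k,c_{k+1}]),\qquad\Omega_k:=\max_{x\ge c_k}\max(f_0(x),f_1(x)).$$
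Then $|\Delta'|\le V_k$ on $[c_k,c_{k+1}]$. If $m$ is a mode of $f_i$, then $f_i(x)^{1/3}M_i^{2/3}\le f_i((x+2m)/3)$, so $\int f_i^{1/3}\le3M_i^{-2/3}$. Together with unimodality this gives
$$\sum_k\Omega_k^{-2/3}V_k\le\sum_{i=0,1}\int\big(f_i^{-2/3}|f_i'|+4M_if_i^{1/3}\big)\le36M^{1/3}.\tag{5}$$

Call $k$ a *right* index if $F_0(c_k)+F_1(c_k)\ge1$, and a *left* index otherwise. Left indices precede right indices.

* For a right index, $F_i(c_k)\ge1/4$. Hence $\psi_i'\le f_i/F_i\le4M_i$ almost everywhere on $[c_k,\beta]$.
* For a left index, $1-F_i(c_k)\ge1/4$. Since the hazard rate $f_i/(1-F_i)$ is nondecreasing, $\Omega_k\ge M/4$.

Let $\sigma_k$ be the sign of $\Delta$ on $B_k$. Let $\mathcal R$ be the set of $k$ for which one of the following holds:

(i) $k$ is a right index and $\sigma_kW\ge0$ at some point of $[\alpha_k,c_k]$;

(ii) $k$ is a left index and $\sigma_kW>0$ throughout $[c_k,\beta_k]$.

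Reflecting the real line replaces $\Delta(x)$ by $-\Delta(-x)$ and $W(x)$ by $W(-x)$. If we also exchange the labels left and right, then $\mathcal R$ is exchanged with its complement. We use only the ordering of the labels and the two bounds by $1/4$, and these are preserved. So it suffices to bound $\sum_{k\in\mathcal R}h_k$.

*Step 3: comparison of neighbouring heights.*

**Claim.** *If $k\in\mathcal R$ and $h_k^2>16\eta_kV_k$, then $k<n$, the function $W$ has a zero in $[\alpha_{k+1},c_{k+1}]$, and*
$$h_k\le\tfrac45(\Omega_k/\Omega_{k+1})^{1/3}h_{k+1}+2\sqrt{\eta_kV_k}.\tag{6}$$

Exchanging $Q_0$ and $Q_1$ if necessary, assume $\sigma_k=1$. Write $h,\eta,V$ for $h_k,\eta_k,V_k$. In both cases (i) and (ii) there is $x_0\in[\alpha_k,c_k]$ with $W(x_0)\ge0$.

Put $t:=4\eta/h$ in case (i) and $t:=0$ in case (ii). Then $tV<h/4$, so $c_k+t<\beta_k$ and $\Delta\ge3h/4$ on $[c_k,c_k+t]$. Moreover $W>0$ on $[c_k+t,\beta_k]$. In case (ii) this is assumed, and in case (i) we have $W\ge W(x_0)+3ht/4-\eta>0$ there.

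In particular $\beta_k<\beta$, and hence $\beta_k<c_{k+1}$. We have $f_0(c_{k+1})=f_1(c_{k+1})$ even if $k=n$, since then $\Delta=0$ on $[\beta_n,\beta]$.

Let $b$ be the first point after $\beta_k$ that is a zero of $W$ or equals $c_{k+1}$. By (3), $\psi_0$ is affine on $[c_k+t,b]$. Let $\ell\le\psi_0$ be the chord of $\psi_0$ over $[c_k,b]$. Then
$$\int_{c_k}^b(f_0-e^\ell)\le tV.\tag{7}$$
This is trivial if $t=0$. Otherwise $k$ is a right index. Let $T$ be the increasing affine map of $[c_k,b]$ onto $[c_k+t,b]$. The affine function $\psi_0\circ T-4M_0t$ is at most $\ell$ at both endpoints, and hence on all of $[c_k,b]$. Therefore
$$f_0(x)-e^{\ell(x)}\le4M_0tf_0(x)+\int_x^{T(x)}|f_0'| .$$
Since $0\le T(x)-x\le t$, integration gives (7).

The concave function $\psi_1-\ell$ vanishes at $c_k$, so the part of $[c_k,b]$ where it is nonnegative is an interval $[c_k,y]$. By (7), $\Delta\ge h-tV>0$ on this interval. Thus $y<\beta_k$ and $\psi_1(y)=\ell(y)$, and
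$$f_1<e^\ell\le f_0\quad\text{on }(y,b].$$
It follows that $b\ne c_{k+1}$, so $W(b)=0$. It also follows that $\Delta$ decreases strictly on $[y,b]$, so $k<n$ and $b\in(\alpha_{k+1},c_{k+1})$. This proves the first two assertions. We also obtain
$$0<-\Delta(b)\le h_{k+1},\qquad\int_y^b\Delta\le\int_{x_0}^b\Delta=-W(x_0)+\int_{x_0}^bE\le\eta .$$

On $[y,b]$ put $w:=e^\ell-f_1$, and let $\bar s$ and $\lambda$ be as in Lemma 4.1 with $\psi=\psi_1$. Put $h':=\Delta(y)-\int_y^b(f_0-e^\ell)$. By (7), $h'\ge h-tV$. Furthermore
$$\int_y^bw=h'-\Delta(b),\qquad\Delta(x)\ge h'-\int_y^xw\quad(y\le x\le b).$$
Averaging the last inequality over $[y,b]$ yields
$$\frac\eta{b-y}\ge h'-(1-\bar s)\big(h'-\Delta(b)\big)\ge\bar sh'-(1-\bar s)h_{k+1}.$$
Since $0\le w\le V$ and $\int_y^bw\ge3h/4$, the barycentre satisfies $\bar s(b-y)\ge3h/(8V)$. Consequently
$$h\le\frac{1-\bar s}{\bar s}h_{k+1}+\Big(4+\frac83\Big)\frac{\eta V}h\le\frac45e^{\lambda/3}h_{k+1}+2\sqrt{\eta V}.$$

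It remains to check that $e^\lambda\le\Omega_k/\Omega_{k+1}$. This is clear if $\lambda=0$. If $\lambda>0$, then $f_1$ is nonincreasing on $[b,\beta]$, so
$$f_0(b)>f_1(b)\ge f_1(c_{k+1})=f_0(c_{k+1}).$$
Thus $f_0$ is nonincreasing on $[c_{k+1},\beta]$, and $\Omega_{k+1}\le f_1(b)=e^{-\lambda}f_1(y)\le e^{-\lambda}\Omega_k$. The claim is proved.

*Step 4: summation.* Suppose that $k$ satisfies the hypotheses of the claim and that $k+1\notin\mathcal R$. Since $W$ has a zero in $[\alpha_{k+1},c_{k+1}]$, the index $k+1$ must be a left index. So $k$ is a left index too, and by (ii) $W$ has no zero in $[c_k,\beta_k]$. The reflected claim, applied to $k+1$, then forces $h_{k+1}^2\le16\eta_{k+1}V_k$. In addition, $\Omega_{k+1}\ge M/4\ge\Omega_k/4$.

Put $u_k:=\Omega_k^{-1/3}h_k$ for $k\in\mathcal R$ and $u_k:=0$ otherwise, and let $\eta_{n+1}:=0$. In every case we have shown that
$$u_k\le\tfrac45u_{k+1}+C\sqrt{(\eta_k+\eta_{k+1})\,\Omega_k^{-2/3}V_k}.$$
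Summing over $k$ and using (5) with the Cauchy–Schwarz inequality gives $\sum_ku_k\le C\sqrt{DM^{1/3}}$. Hence $\sum_{k\in\mathcal R}h_k\le M^{1/3}\sum_ku_k\le C\sqrt{MD}$. ∎

### 4.2. Continuity at log-concave distributions

We first record some standard bounds.

**Lemma 4.2.** *Let $\phi\in\Phi$ satisfy $\int e^\phi\le2$ and $\phi\ge-a$ on $B(0,1/18)$. Then, with constants depending only on $a$ and $d$,*
$$\phi(x)\le C-c\|x\|,\qquad\int_{\{\phi>-\infty\}}(1+\|\nabla\phi\|)\,e^{\phi/2}\le C .$$

*Proof.* For any $y$ we have $\phi\ge(\phi(y)-a)/2$ on $B(y/2,1/36)$, so $\phi\le C$. The convex set $\{\phi\ge-a-1\}$ contains $B(0,1/18)$ and has volume at most $2e^{a+1}$, so it lies in $B(0,C)$. Concavity along rays now gives the first bound. On a line parallel to the $j$th axis, the integral of $|\partial_je^{\phi/2}|$ is at most twice the supremum of $e^{\phi/2}$ on that line, by unimodality. This gives the second bound. ∎

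The proof of Theorem 2.3 applies (F1) to a function $\theta$ that serves as a substitute for the indicator of $\{f_Q>f_P\}$.

**Proof of Theorem 2.3.** Write $f_P=f=e^\phi$ and $f_Q=g=e^\psi$, and note that $f$ is the density of $P$. The eigenvalues of the covariance matrix of $P$ are at least $\epsilon_P^2$. After an affine transformation we may therefore assume, using (1), that
$$P\text{ is isotropic},\qquad D_1(P,Q)\le2\delta,\qquad H(f,g)^2\le C\sqrt\delta .$$

There is a constant $c_0>0$ such that $f\ge2c_0$ on $B(0,1/9)$ [Lovász and Vempala (2007), Theorem 5.14]. If $g(x)<c_0$ at a point $x\in B(0,1/18)$, then $g<c_0$ on one half of the ball $B(x,1/18)$. This is impossible for small $\delta$. So Lemma 4.2 applies to both $\phi$ and $\psi$.

For a large constant $K_0$, put
$$K:=K_0\log(1/\delta),\qquad r:=\sqrt{\delta/K},\qquad\tau:=Kr=\sqrt{K\delta}.$$
We have to show that $\int(g-f)^+\le C\tau$.

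The function $\phi$ is the infimum of a sequence of affine functions, and by Lemma 4.2 we may include the $2d$ functions $C\pm cx_j$ in this sequence. By dominated convergence there are finitely many affine $\ell_i\ge\phi$, with distinct gradients $p_i$, such that
$$\tilde\phi:=\min_i\ell_i,\qquad\tilde f:=e^{\tilde\phi}\qquad\text{satisfy}\qquad\int\tilde f\le1+r.$$
Lemma 4.2 applies to $\tilde\phi$ as well. The disjoint open sets $A_i:=\{\ell_i<\ell_j\text{ for all }j\neq i\}$ cover $\mathbb R^d$ up to a null set.

*Step 1: the test function.* For integers $k\ge1$, the set $S_k:=\{\psi\ge\max\psi-k\}$ is compact and contained in $B(0,Ck)$. Define
$$M_i:=\sup_{k\ge1}k^{-3}\max_{S_k}(\psi-\ell_i)^+,\qquad\mathcal I:=\{i:\ \|p_i\|\le1/\tau,\ M_i\ge\tau(1+\|p_i\|)\}.$$
A point $x$ with $g(x)>0$ lies in $S_k$ for some $k\le1+\max\psi-\psi(x)$. Hence
$$\psi(x)-\ell_i(x)\le CM_i\,g(x)^{-1/4}.\tag{8}$$

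For $i\in\mathcal I$ we have $\psi-\ell_i\le Ck/\tau$ on $S_k$, because $\ell_i(0)\ge\phi(0)\ge-C$. So $\tau\le M_i\le C/\tau$, and the supremum defining $M_i$ is attained at some $k_i$. Choose a maximizer $y_i$ of $\psi-\ell_i$ over $S_{k_i}$. Now put
$$\theta:=\max_{i\in\mathcal I}\frac{(\psi-\ell_i)^+}{M_i},$$
with $\theta:=0$ if $\mathcal I$ is empty. This function vanishes outside $\{g>\tilde f\}$, so (8) gives $\theta\le Cf^{-1/4}$.

For $0<t<\tau$, the function $\psi-t\theta$ is the minimum of $\psi$ and the functions $(1-t/M_i)\psi+(t/M_i)\ell_i$, $i\in\mathcal I$. It therefore belongs to $\Phi$, and (F1) gives
$$\int\theta g\le\int\theta\,dQ.\tag{9}$$

*Step 2: $\theta$ detects total variation.* We show that
$$\int(g-f)^+\le C\tau+C\int\theta\,(g-f).\tag{10}$$
It suffices to bound $\int(g-\tilde f)^+$. The set $\{g>2\tilde f\}$ contributes at most $CH(f,g)^2\le C\tau$.

Put $u:=\psi-\tilde\phi$, and consider $A_i\cap\{\tilde f<g\le2\tilde f\}$ for $i\notin\mathcal I$. There $g-\tilde f\le2\tilde fu$ and
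$$u\le C\tau(1+\|p_i\|)\tilde f^{-1/4}.$$
If $\|p_i\|>1/\tau$ the latter bound follows from $u\le1$, and otherwise it follows from (8). By Lemma 4.2, these sets together contribute at most $C\tau$.

What is left is covered by the sets
$$U_k:=\{u>0\}\cap\bigcup_{i\in\mathcal I:\,k_i=k}A_i,\qquad k\ge1 .$$
Fix $k$ and put $\lambda:=1/(2k)$. Define $T(x):=(1-\lambda)x+\lambda y_i$ for $x\in U_k\cap A_i$.

The map $T$ is injective, by the monotonicity argument familiar from displacement interpolation [McCann (1997)]. Indeed, let $x\in U_k\cap A_i$ and $x'\in U_k\cap A_j$ with $i\ne j$, and put $a:=\ell_i-\ell_j$. Then $a(x)<0<a(x')$. Since $y_i$ and $y_j$ are maximizers over the same set $S_k$, we also have $a(y_i)\le a(y_j)$. Thus $a(Tx)<a(Tx')$.

For $x\in U_k\cap A_i$, concavity gives
$$u(Tx)\ge(\psi-\ell_i)(Tx)\ge\tfrac12u(x)+\tfrac12k^2M_i,\qquad\psi(Tx)\ge\psi(x)-\tfrac12 .$$
Hence $\theta(Tx)\ge k^2/2$. Since $g-\tilde f=g(1-e^{-u})$, we also get $(g-\tilde f)(Tx)\ge(g-\tilde f)(x)/4$. The Jacobian of $T$ is at least $2^{-d}$, so
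$$\int_{U_k}(g-\tilde f)\le\frac C{k^2}\int\theta\,(g-f).$$
Summing over $k$ proves (10).

*Step 3: $\theta$ is nearly Lipschitz.* We use the Lipschitz majorants of [DSS, Lemma 4.3] and [BS, Section 4.2],
$$\psi^\Lambda(x):=\max_y\{\psi(y)-\Lambda\|x-y\|\}.$$
They are concave and $\Lambda$-Lipschitz, and $\psi\le\psi^\Lambda\le\max\psi$.

For $i\in\mathcal I$ let $\Lambda_i$ be the power of two in $[M_i/r,2M_i/r)$. Then $\Lambda_i\ge K(1+\|p_i\|)$, and the $\Lambda_i$ take at most $CK$ distinct values. For these values $\Lambda$ put
$$\bar\theta_\Lambda:=\max_{i\in\mathcal I:\,\Lambda_i=\Lambda}\frac{(\psi^\Lambda-\ell_i)^+}{M_i},\qquad\bar\theta:=\max_\Lambda\bar\theta_\Lambda .$$
The function $\bar\theta$ is $(4/r)$-Lipschitz, and
$$0\le\bar\theta-\theta\le\sum_\Lambda\bar\theta_\Lambda1\{\psi^\Lambda>\psi\}.$$
By (9),
$$\int\theta\,(g-f)\le\frac{8\delta}r+\int(\bar\theta-\theta)f=8\tau+\int(\bar\theta-\theta)f .$$
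In view of (10), it remains to show that the last integral is at most $C\tau$.

Suppose that $\psi^\Lambda(x)>\psi(x)$, and let $q$ be a supergradient of $\psi^\Lambda$ at $x$. The maximum defining $\psi^\Lambda(x)$ is attained at some $y\ne x$, and $\psi^\Lambda(y)\ge\psi^\Lambda(x)+\Lambda\|y-x\|$. So $\|q\|=\Lambda$. With $v:=-q/(18\Lambda)$ we get
$$-C\le\psi(v)\le\psi^\Lambda(x)+q^\top(v-x)\le C-\Lambda/18-q^\top x .$$
Since $\Lambda\ge K$ is large, it follows that
$$q^\top x\le-\Lambda/36,\qquad\text{and in particular}\quad\|x\|\ge1/36.\tag{11}$$

Fix $\Lambda$ and a unit vector $\xi$. Put $\rho_0:=\inf\{\rho>0:\psi^\Lambda(\rho\xi)>\psi(\rho\xi)\}\ge1/36$, and suppose that $\rho_0\le K/72$. Upper semicontinuity gives $\psi^\Lambda(\rho_0\xi)=\psi(\rho_0\xi)$, so $\bar\theta_\Lambda(\rho_0\xi)\le\theta(\rho_0\xi)$.

By (11) and concavity, $\rho\mapsto\psi^\Lambda(\rho\xi)$ has slope at most $-\Lambda/(36\rho_0)$ for $\rho>\rho_0$. If $\Lambda_i=\Lambda$, then $\|p_i\|\le\Lambda/K\le\Lambda/(72\rho_0)$. So $(\psi^\Lambda-\ell_i)/M_i$ has slope at most $-1/(72r\rho_0)$ on this part of the ray, and
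$$\int_{\rho_0}^\infty\bar\theta_\Lambda(\rho\xi)\,d\rho\le36\,r\rho_0\,\theta(\rho_0\xi)^2\le Cr\rho_0f(\rho_0\xi)^{-1/2}.$$
For $\rho\ge\rho_0$ we have $f(\rho_0\xi)\ge\min(f(0),f(\rho\xi))\ge cf(\rho\xi)$. With Lemma 4.2 this gives $\rho_0\rho^{d-1}f(\rho\xi)\le Cf(\rho_0\xi)^{1/2}$. Therefore
$$\int_{\rho_0}^\infty\bar\theta_\Lambda(\rho\xi)f(\rho\xi)\rho^{d-1}d\rho\le Cr .$$
(If $f(\rho_0\xi)=0$, the integral vanishes.)

Integrating over $\xi$ and summing over $\Lambda$ shows that $B(0,K/72)$ contributes at most $CKr=C\tau$ to $\int(\bar\theta-\theta)f$. Finally, $\bar\theta(0)=\theta(0)\le C$, so $\bar\theta(x)\le C+4\|x\|/r$. The complement of the ball thus contributes at most $Cr^{-1}e^{-cK}$, which is at most $r$ if $K_0$ is large enough. ∎

### 4.3. Arbitrary distributions

**Proof of Theorem 2.4.** Rescale so that $\max(\epsilon_P,\epsilon_Q)=1$, and put $s:=D_p(P,Q)^{p/(p+1)}$. We prove both bounds for $s\le s_0(d)$. This gives the Hellinger and total variation bounds for all $s$. The bound on $|L(P)-L(Q)|$ is asserted only in this local range.

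An optimal coupling satisfies $\mathbb E(\|X-Y\|/s-1)^+\le s$. For finite $p$ this follows from $(a-1)^+\le a^p$, and for $p=\infty$ the left side is zero. Define the real-valued function $\psi_P^\circ\in\Phi$ by
$$\psi_P^\circ(x):=\sup_y\big\{\psi_P(y)-(\|x-y\|/s-1)^+\big\}\ge\psi_P(x).$$
Then $\int\psi^\circ_P\,dQ\ge\int\psi_P\,dP-s$.

To bound $\int e^{\psi_P^\circ}$, assume $\mu_P=0$. By (F2), $\psi_P\ge\max\psi_P-C$ on a ball $B(0,\rho)$ with $\rho\ge c$. Let $a>0$, $\lambda:=a/(a+\rho)$ and $\|x-y\|\le a$. Then $(1-\lambda)x=(1-\lambda)y+\lambda v$ with $\|v\|\le\rho$, so
$$\psi_P((1-\lambda)x)\ge\psi_P(y)-C\lambda .$$
Hence $f^{[a]}(x):=\sup_{B(x,a)}f_P$ satisfies $\int f^{[a]}\le e^{C\lambda}(1-\lambda)^{-d}\le e^{Ca}$. As $f^{[a]}$ increases with $a$, we have $e^{\psi_P^\circ}\le\int_0^\infty e^{-t}f^{[s(1+t)]}\,dt$. For small $s$ this yields
$$\int e^{\psi_P^\circ}\le1+Cs .$$

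It follows that $L(Q)\ge L(\psi_P^\circ,Q)\ge L(P)-Cs$. By symmetry, $|L(P)-L(Q)|\le Cs$, and so $L(Q)-L(\psi_P^\circ,Q)\le Cs$. The inequality $L\big((\psi_Q+\psi_P^\circ)/2,Q\big)\le L(Q)$ can be rewritten as
$$H(f_Q,e^{\psi_P^\circ})^2\le L(Q)-L(\psi_P^\circ,Q).$$
Also $H(f_P,e^{\psi_P^\circ})^2\le\int(e^{\psi_P^\circ}-f_P)\le Cs$. The triangle inequality completes the proof. ∎

For Theorem 2.5 we first choose two densities and then construct distributions that have them as approximations. The underlying duality is that of Koenker and Mizera (2010). Robeva, Sturmfels and Uhler (2019) study the related problem of finding weights that produce a prescribed subdivision.

For compactly supported signed measures, write $\nu\succeq\nu'$ if $\int\zeta\,d\nu\ge\int\zeta\,d\nu'$ for all convex $\zeta:\mathbb R^d\to\mathbb R$. We identify densities with measures. We write $\|\nu\|$ for the total mass of $|\nu|$, and $|\Gamma|$ for the area of a planar set $\Gamma$. Call $\nu$ *balanced* if it annihilates all affine functions.

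**Lemma 4.3.** *Let $Q$ be a distribution and $g$ a probability density with $\log g\in\Phi$, both compactly supported. If $Q\succeq g$ and $\int\log g\,dQ=\int g\log g$, then $Q\in\mathcal Q_*(d)$ and $f_Q=g$.*

*Proof.* We have $\epsilon_Q\ge\epsilon_g>0$. Every $\phi\in\Phi$ is a decreasing limit of real-valued concave functions, so $\int\phi\,dQ\le\int\phi g$. Hence $L(\phi,Q)\le L(\phi,g)\le\int g\log g=L(\log g,Q)$. ∎

**Lemma 4.4.** *Let $\Gamma\subset\mathbb R^2$ be a convex body with centroid $o$, and let $1/4\le g\le1$ on $\Gamma$. Let $\nu$ be a balanced signed measure on $\Gamma$ with $\|\nu\|\le|\Gamma|/36$. Then there is a nonnegative measure $Q_\Gamma$ on $\Gamma$ with*
$$Q_\Gamma\succeq g1_\Gamma,\qquad Q_\Gamma+\nu\succeq g1_\Gamma,\qquad Q_\Gamma(\{o\})\ge|\Gamma|/24 .$$

*Proof.* Write each $z\in\Gamma$ as $(1-\rho)o+\rho z'$ with $z'\in\partial\Gamma$ and $\rho=\rho(z)\in[0,1]$. Split the mass of $g$ at $z$ between $o$ and $z'$ in the proportions $1-\rho$ and $\rho$. This produces a measure $Q'\succeq g1_\Gamma$ with
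$$Q'(\{o\})\ge\tfrac14\int_\Gamma(1-\rho(z))\,dz=|\Gamma|/12 .$$
If $\nu=0$ we are done. Otherwise $\nu^+$ and $\nu^-$ have the same mass $\omega\le|\Gamma|/72$ and the same barycentre $b\in\Gamma$. The classical Minkowski–Radon inclusion $-(\Gamma-o)\subset2(\Gamma-o)$ shows that $b':=o-(b-o)/2$ lies in $\Gamma$. By Jensen's inequality, $\nu^\pm+2\omega\delta_{b'}\succeq3\omega\delta_o$. So
$$Q_\Gamma:=Q'+\nu^-+2\omega\delta_{b'}-3\omega\delta_o$$
has the required properties. ∎

**Proof of Theorem 2.5.** We first take $d=2$ and work on the rectangle $R:=[-1,1]\times[0,1]$, with points $z=(x,y)$. Let $N$ be large and put $t:=4^{-N}$. In Steps 1–3, constants depend neither on $N$ nor on the parameter $\gamma$ introduced in Step 2.

*Step 1: a subdivision of $R$.* For $0\le j\le N$ put
$$x_j:=-2^{-j},\qquad a_j:=4^{-j},\qquad m_j:=\begin{cases}8^jt^2,&j<N,\\1/2,&j=N,\end{cases}\qquad s_j:=\frac{a_j}{m_j},$$
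and let $x_{N+1}:=1$. Then $m_j\ge8m_{j-1}$ and $s_j\le s_{j-1}/32$. Define
$$b_0(x):=m_0,\qquad b_j(x):=b_{j-1}(x)+m_j(x-x_j),$$
$$\ell_j(x,y):=s_j(b_j(x)-y),\qquad\kappa:=\max(0,\ell_0,\dots,\ell_N).$$
The convex polygons $\Gamma_j:=R\cap\{\kappa=\ell_j\}$ and $\Gamma_*:=R\cap\{\kappa=0\}$ cover $R$ and have disjoint interiors.

On $[-1,1]$ we have $b_j\le b_j(1)\le2m_j$. Hence $|\Gamma_j|\le4m_j$ and $0\le\kappa\le2a_j$ on $\Gamma_j$. This gives
$$\int_R\kappa\le Ct,\qquad\int_R\kappa^2\le Ct^2,\qquad\sum_{j<N}\int_{\Gamma_j}\kappa\le C2^Nt^2=o(t).\tag{12}$$

On $[x_j,x_{j+1}]$ we have $\max_ib_i=b_j$. Put $z_j:=(x_j,\max_ib_i(x_j))$ for $0\le j\le N+1$. Then
$$z_j,\ z_{j+1}\in\Gamma_j\cap\Gamma_*\qquad(0\le j\le N).$$

Put $w_0:=(1,0)$ and $w_{N+1}:=z_{N+1}$. For $1\le j\le N$, let $w_j$ be the point of the line $x=1$ at which $\ell_{j-1}=\ell_j$. Put $v_j:=\ell_j(w_j)$ for $0\le j\le N$, and $v_{N+1}:=0$. Then $v_0=a_0$ and
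$$v_j=\frac{a_j(1-x_j)}{1-s_j/s_{j-1}}\in[a_j,2a_j]\qquad(1\le j\le N).$$
The point $w_{j+1}$ lies above $w_j$ at distance $(v_j-v_{j+1})/s_j\ge m_j/2$. On the line $x=1$, the function $\ell_j$ exceeds $\ell_{j-1}$ exactly above $w_j$. Therefore
$$w_j,\ w_{j+1}\in\Gamma_j\qquad(0\le j\le N).$$
The triangle $z_jw_jw_{j+1}$ shows that $|\Gamma_j|\ge m_j/4$. Also $\Gamma_*\supset[-1,0]\times[1/2,1]$, so $|\Gamma_*|\ge1/2$.

Let $o$ be the centroid of $\Gamma_0$, and let $o'$ be its vertical projection onto the line $y=0$. Since $s_0$ is the largest of the $s_j$, we have $o'\in\Gamma_0$. The height of $o$ is at most $m_0$ and at least $|\Gamma_0|/4\ge m_0/16$. Hence
$$\|o-o'\|\le t^2,\qquad1/16\le\kappa(o')-\kappa(o)\le1.\tag{13}$$

*Step 2: the two densities.* Let $\gamma>0$ be a small constant, and let $g$ be the probability density on $R$ proportional to $e^{-\gamma\kappa}$. For $0\le\eta\le\gamma t$ put $\pi:=\eta(\delta_{o'}-\delta_o)$. By (12), the mean of $g+\pi$ is within $C\gamma t$ of the centre of $R$.

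Apply the inverse function theorem to the mean map of the log-affine densities on $R$, whose derivative at the uniform density is a nonsingular covariance matrix. We obtain a log-affine probability density $f$ on $R$, depending continuously on $\eta$, such that $|\log(2f)|\le C\gamma t$ and
$$\sigma:=g-f+\pi\quad\text{is balanced.}$$
On $R$ we have $1/4\le f,g\le1$ and
$$\log g-\log f=-\gamma\kappa+A,\qquad A\text{ affine},\quad|A|\le C\gamma t.\tag{14}$$
Thus $|g-f|\le C\gamma(\kappa+t)$, and (12) gives $\int\kappa|g-f|\le C\gamma t^2$.

If $\eta=0$, then $\gamma\int\kappa\,d\sigma=-\int(\log g-\log f)(g-f)\le0$. For every $\eta$, (13) gives $\int\kappa\,d\sigma\ge\eta/16-C\gamma t^2$. By continuity we can fix $\eta\le C\gamma t^2$ such that
$$\int\kappa\,d\sigma=0.\tag{15}$$

*Step 3: splitting $\sigma$ into balanced pieces.* Let $\sigma_j$ and $\sigma_*$ be the restrictions of $g-f$ to $\Gamma_j$ and $\Gamma_*$, with $\pi$ added to $\sigma_0$. Then $\|\sigma_j\|\le C\gamma a_jm_j$ and $\|\sigma_*\|\le C\gamma$. Put
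$$q_j:=\frac1{v_j}\sum_{i=j}^N\int\kappa\,d\sigma_i\quad(0\le j\le N),\qquad q_{N+1}:=0 .$$
We have $|q_j|\le C\gamma4^jt^2$, and $q_0=0$ by (15).

The signed measure $\sigma_j+q_{j+1}\delta_{w_{j+1}}-q_j\delta_{w_j}$ is carried by $\Gamma_j$ and annihilates $\ell_j$. Choose real numbers $\alpha_j,\beta_j$ so that
$$\nu_j:=\sigma_j+q_{j+1}\delta_{w_{j+1}}-q_j\delta_{w_j}-\alpha_j\delta_{z_j}-\beta_j\delta_{z_{j+1}}$$
annihilates the functions $1$ and $x$. It still annihilates $\ell_j$, which vanishes at $z_j$ and $z_{j+1}$. So $\nu_j$ is balanced. Since $x_{j+1}-x_j\ge2^{-j-1}$,
$$|\alpha_j|+|\beta_j|+\|\nu_j\|\le C2^j\big(\|\sigma_j\|+|q_j|+|q_{j+1}|\big)\le C\gamma\,(2^{-j}m_j+8^jt^2)\le C\gamma m_j .$$
The terms involving $q_j$ telescope, and $q_0=q_{N+1}=0$. Therefore
$$\nu_*:=\sigma-\sum_{j=0}^N\nu_j=\sigma_*+\sum_{j=0}^N(\alpha_j\delta_{z_j}+\beta_j\delta_{z_{j+1}}).$$
This measure is balanced and carried by $\Gamma_*$, and $\|\nu_*\|\le C\gamma$.

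*Step 4: the two distributions.* Fix $\gamma$, independently of $N$, so small that $\eta\le m_0/96$ and Lemma 4.4 applies to every pair $(\Gamma_j,\nu_j)$, $j\in\{0,\dots,N,*\}$. Put
$$Q:=\sum_jQ_{\Gamma_j},\qquad P:=Q+\pi .$$
Both are probability measures, because $Q(\{o\})\ge|\Gamma_0|/24\ge\eta$.

We have $Q\succeq g$. The function $\log g$ is affine on each $\Gamma_j$, and $Q_{\Gamma_j}-g1_{\Gamma_j}$ is balanced. So Lemma 4.3 gives $f_Q=g$. Next,
$$P-f=Q-g+\sigma=\sum_j\big(Q_{\Gamma_j}+\nu_j-g1_{\Gamma_j}\big)\succeq0 ,$$
and $\log f$ is affine on $R$. So Lemma 4.3 gives $f_P=f$. Also $\epsilon_P\ge\epsilon_f\ge c$.

The distribution $P$ arises from $Q$ by moving a mass $\eta\le t^2$ over a distance at most $t^2$. Hence
$$\bar D_p(P,Q)\le Ct^{2+2/p}.\tag{16}$$

*Step 5: the variances.* The measure $\pi$ moves mass vertically, so $f$ and $g$ give the same mean to the first coordinate. The difference of the variances is therefore $\int\zeta(f-g)$, where $\zeta(x,y):=x^2-1/3$. As $|\zeta|\le1$ on $R$, this is at most $\|f-g\|_1$.

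By (12) and (14),
$$\int_R\big|g-f-(A-\gamma\kappa)/2\big|\le Ct^2 .$$
The function $\zeta$ is orthogonal to all affine functions on $R$. Moreover $\ell_N/t\to x-2y$ uniformly on $R$ as $N\to\infty$, so $\kappa/t\to(x-2y)^+$ in $L^1(R)$ by (12). Consequently
$$\frac1t\int\zeta\,(f-g)\ \longrightarrow\ \frac\gamma2\int_R\zeta\cdot(x-2y)^+=\frac\gamma2\int_0^1\Big(x^2-\frac13\Big)\frac{x^2}4\,dx=\frac\gamma{90}.$$
So there is an $N_0$ such that the variances differ by at least $ct$ for all $N\ge N_0$.

Given $\delta$, take the smallest $N\ge N_0$ for which the right side of (16) is at most $\delta$. Then $t\ge c\,\delta^{p/(2p+2)}$, which proves the theorem for $d=2$.

For $d>2$, take the products of $P,Q,f,g$ with the uniform distribution on $[0,1]^{d-2}$. This preserves the hypotheses of Lemma 4.3, the variances of the first coordinate, and (16) up to the constant. ∎

## References

Barber, R. F. and Samworth, R. J. (2021). Local continuity of log-concave projection, with applications to estimation under model misspecification. *Bernoulli* **27** 2437–2472.

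Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.* **4** 254–270.

Cule, M., Samworth, R. and Stewart, M. (2010). Maximum likelihood estimation of a multi-dimensional log-concave density. *J. R. Stat. Soc. Ser. B* **72** 545–607.

Dümbgen, L. and Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: Basic properties and uniform consistency. *Bernoulli* **15** 40–68.

Dümbgen, L., Rufibach, K. and Wellner, J. A. (2007). Marshall's lemma for convex density estimation. *IMS Lecture Notes Monogr. Ser.* **55** 101–107.

Dümbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. *Ann. Statist.* **39** 702–730.

Kim, A. K. H., Guntuboyina, A. and Samworth, R. J. (2018). Adaptation in log-concave density estimation. *Ann. Statist.* **46** 2279–2306.

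Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* **44** 2756–2779.

Koenker, R. and Mizera, I. (2010). Quasi-concave density estimation. *Ann. Statist.* **38** 2998–3027.

Kur, G., Dagan, Y. and Rakhlin, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30** 307–358.

McCann, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.* **128** 153–179.

Meckes, E. S. and Meckes, M. W. (2014). On the equivalence of modes of convergence for log-concave measures. In *Geometric Aspects of Functional Analysis. Lecture Notes in Math.* **2116** 385–394.

Robeva, E., Sturmfels, B. and Uhler, C. (2019). Geometry of log-concave density estimation. *Discrete Comput. Geom.* **61** 136–160.

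Samworth, R. J. (2025). Nonparametric inference under shape constraints: past, present and future. arXiv:2509.26040.

**Correction to the statement of Theorem 2.4.** The term $|L(P)-L(Q)|$ should be included only when $\bar D_p(P,Q)\le c$, as in the proof. Without this restriction it is unbounded, since $L(Q)\to\infty$ as $Q$ degenerates. The Hellinger and total variation bounds hold for all $P,Q\in\mathcal Q_*(d)$ as stated, and no other result uses the bound on $L$.
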